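# Voronoi model learning without continuity: universal consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic finite-horizon control problems known only through a sample of transitions. The Voronoi reinforcement learning (VRL) algorithm of Fonteneau and Ernst plans in a nearest-neighbour model, and its open-loop form is known to be consistent for Lipschitz systems. We show that no continuity is needed when the transitions or episodes are sampled at random. For arbitrary Borel dynamics and rewards, both open-loop and closed-loop VRL return an exactly optimal action sequence with probability tending to one, from almost every initial state. The only hypothesis is a coverage condition without which no algorithm is consistent for all rewards. We also determine the minimax rates, up to constant factors, on a scale of classes that includes Hölder, Sobolev and discontinuous systems. VRL attains all these rates without tuning.

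## 1 Problem statement

Let $\mathcal X$ be a Borel subset of $\mathbb R^d$, equipped with any norm. Let $\mathcal U=\{a^1,\dots,a^m\}$ with $m\ge2$, and let $\mathcal Z=\mathcal X\times\mathcal U$. The state evolves for $T$ stages by $x_{t+1}=f(x_t,u_t)$, and stage $t$ yields the reward $\rho(x_t,u_t)$. The unknown functions $f:\mathcal Z\to\mathcal X$ and $\rho:\mathcal Z\to\mathbb R$ are Borel. For $\mathbf u\in\mathcal U^T$, write $z_t^{\mathbf u}(x)=(x_t,u_t)$ for the pair visited at stage $t\le T-1$ from the initial state $x$.

**Definition 1.1 (Return and maximal return)**
$$J^{\mathbf u}(x)=\sum_{t=0}^{T-1}\rho(z_t^{\mathbf u}(x)),\qquad J^*(x)=\max_{\mathbf u\in\mathcal U^T}J^{\mathbf u}(x).$$

**Definition 1.2 (Random sample)**
Let $W_1,W_2,\dots$ be independent *blocks* $W_i=(W_{i,1},\dots,W_{i,H})$ with a common law $P$ on $\mathcal Z^H$. The sample $\mathcal F_n$ lists $(z,\rho(z),f(z))$ for every pair $z$ in the first $n$ blocks. The *sampling distribution* $\mu$ is the average of the $H$ marginals of $P$.

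Dependence within a block is arbitrary. Thus $H=1$ gives independent transitions, and $H=T$ allows whole episodes. We say that a list of pairs *meets* $B$ if one of its entries lies in $B$. For every Borel set $B$,
$$P\{w: w\text{ meets }B\}\ge\mu(B).\tag{1}$$

The initial state $x_0$ has law $\nu$ and is independent of the sample. A *learner* is any measurable, possibly randomized, rule that selects each action from the sample and the states and rewards seen so far. Its *loss* is the maximal return minus the return it collects. We ask when this loss can be made to vanish, and how fast.

## 2 Model learning–type RL

A model learning algorithm estimates $f$ and $\rho$ and then plans with the estimates. Fonteneau and Ernst [9] proposed nearest-neighbour estimates. Their Theorem 4.4 states that the open-loop loss tends to zero if $f$ and $\rho$ are Lipschitz and the largest radius of a Voronoi cell, called the sparsity, tends to zero. They also define a closed-loop version, which they do not analyse.

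Related guarantees also rely on regularity. The cautious algorithm of [10] is exactly optimal for Lipschitz systems once the sparsity is small. Lipschitz conditions underlie the nearest-neighbour results for policy evaluation [13], online control [21] and Q-learning [19, 22]. Online planning with piecewise Lipschitz dynamics is treated in [3] under smoothing assumptions. The closest later work we know is that of Giegrich, Oomen and Reisinger [12], who extend Stone's theorem to nearest-neighbour paths through episodic data. They prove consistency of policy evaluation for equicontinuous random transition maps and continuous rewards. Their setting allows noise and continuous actions, which ours does not.

For a single prediction, measurability is known to suffice [20, 6, 5]. Planning is harder, because each query to the model is an earlier output of the same model and so depends on the sample. We remove this dependence by a decoupling inequality (Lemma 4.6), which adapts the colour-coding idea of Alon, Yuster and Zwick [1]. We obtain two results.

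- VRL is consistent for all Borel rewards exactly when some learner is, whatever the Borel dynamics (Theorems 4.2 and 4.9).
- VRL is minimax rate-optimal when smoothness holds only in an $L^p$ sense (Theorem 4.12). The exponent depends on the horizon. For $T=p=1$ it is the exponent found in [15] for noiseless regression under average smoothness.

## 3 The Voronoi Reinforcement Learning algorithm

We recall the algorithm of [9]. Set $\operatorname{dist}((x,u),(x',u'))=\|x-x'\|$ if $u=u'$, and $\infty$ otherwise. Let $\pi z$ be the sampled pair nearest to $z$. Ties go to the first pair in the order $W_{1,1},\dots,W_{1,H},W_{2,1},\dots$. The learned dynamics and reward are $f\circ\pi$ and $\rho\circ\pi$.

If some action is absent from the sample, we let the algorithm play $a^1$ throughout. For the analysis, we put $\pi z=z$ when the action of $z$ is absent.

**Definition 3.1 (State-action value functions)**
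Let $\tilde Q_0=0$ and
$$\tilde Q_k(z)=\rho(\pi z)+\max_{a\in\mathcal U}\tilde Q_{k-1}(f(\pi z),a).$$
The true functions $Q^*_k$ obey the same recursion with $\pi$ replaced by the identity.

### 3.1 Open-loop formulation

Starting from $\tilde x_0=x$, choose $\tilde u_t$ to maximize $\tilde Q_{T-t}(\tilde x_t,\cdot)$, and set $\tilde x_{t+1}=f(\pi(\tilde x_t,\tilde u_t))$. Ties between actions go to the lowest index. The sequence $\tilde{\mathbf u}$ maximizes the return in the learned model.

### 3.2 Closed-loop formulation

At stage $t$, choose $\tilde v_t$ to maximize $\tilde Q_{T-t}(x_t,\cdot)$ at the true current state $x_t$. We treat both formulations together through the larger of their losses,
$$\ell_n(x)=J^*(x)-\min\{J^{\tilde{\mathbf u}}(x),J^{\tilde{\mathbf v}}(x)\}.$$

## 4 Theoretical analysis of the VRL algorithm

We replace the Lipschitz and sparsity hypotheses by the following one.

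**Assumption 4.1 (Coverage)**
For all $t\le T-1$ and $\mathbf u\in\mathcal U^T$, the law of $z_t^{\mathbf u}(x_0)$ is absolutely continuous with respect to $\mu$.

No bound on the densities is required. The measure $\mu$ may have atoms or be singular, and $\mathcal X$ and $\rho$ may be unbounded.

### 4.1 Universal consistency of the VRL algorithm

**Theorem 4.2 (Universal consistency)**
*Let $f$ and $\rho$ be Borel, and let Assumption 4.1 hold.*

*(a) For $\nu$-almost every $x$, $\ \lim_{n\to\infty}\mathbb P(\ell_n(x)=0)=1$.*

*(b) For every $\epsilon>0$ there are $C,c>0$, depending on the problem, such that for all $n$*
$$\mathbb P\big(\nu\{x:\ell_n(x)>0\}>\epsilon\big)\le Ce^{-cn}.$$
*In particular, $\nu\{\ell_n>0\}\to0$ almost surely.*

**Corollary 4.3 (Episodic samples)**
*Let each block be an episode of length $T$ started from $\nu$, under a behaviour policy that always gives every action positive probability. Then (a) and (b) hold for all Borel $f$ and $\rho$ and every $\nu$.*

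**Proof.** If $\mu(N)=0$, an episode almost surely avoids $N$. Given its initial state, the episode follows each $\mathbf u$ with positive probability. Hence $\nu\{x:z_t^{\mathbf u}(x)\in N\}=0$, which is Assumption 4.1. ■

The proof of the theorem needs some notation and four lemmas. The random sets below are defined by finitely many Borel conditions, so they are jointly measurable in the sample and the point.

Write $F_a(z)=(f(z),a)$. The successor of a sampled pair need not be covered by $\mu$, for instance at the end of an episode. We therefore stop the dynamics outside a suitable set. Let $\tau$ be the sum of the laws of $z_t^{\mathbf u}(x_0)$ over all $t\le T-2$ and all $\mathbf u$, and let $A=\{d\tau/d\mu>0\}$. Define $S_a=F_a$ on $A$, and $S_a z=z$ off $A$. We use only two properties of $A$.

- For $\nu$-almost every $x$, all pairs $z_t^{\mathbf u}(x)$ with $t\le T-2$ lie in $A$. We call such $x$ *regular*.
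- $\mu\circ S_a^{-1}\ll\mu$. Indeed, $\mu(N)=0$ gives $\tau(F_a^{-1}N)=0$ by coverage, and hence $\mu(A\cap F_a^{-1}N)=0$.

Let $\mathcal S$ be the family of compositions of at most $T-1$ maps $S_a$, including the identity. For a block $w$ and a state $x$, define the finite lists
$$D(w)=(Sw_j)_{S\in\mathcal S,\ j\le H},\qquad D(x)=(S(x,a))_{S\in\mathcal S,\ a\in\mathcal U}.$$
Each entry of $D(W_1)$ or $D(x_0)$ has a law that is absolutely continuous with respect to $\mu$. Therefore, uniformly over Borel $q:\mathcal Z\to[0,1]$,
$$\int\sum_{z\in D(w)}q(z)\,dP(w)+\int\sum_{z\in D(x)}q(z)\,d\nu(x)\to0\quad\text{as}\quad\int q\,d\mu\to0.\tag{2}$$

**Definition 4.4 (Mixed trajectories and punctured cells)**
A *mixed trajectory* from $x$ is a sequence $\zeta_0,\dots,\zeta_{T-1}$ such that, for some actions $a_t$,
$$\zeta_0\in\{(x,a_0),\pi(x,a_0)\},\qquad \zeta_t\in\{S_{a_t}\zeta_{t-1},\ \pi S_{a_t}\zeta_{t-1}\}.$$
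Let $R_n(x)$ be the set of all pairs on these trajectories. The *punctured cell* $V_i$ is the set of unsampled pairs $z$ whose action occurs in the sample and for which $\pi z$ is selected from block $i$.

The first lemma concerns a single query. Its proof adapts three classical tools to blocks: cones [20, 7], sample compression [16], and differentiation of measures as in [6].

**Lemma 4.5 (Mass of punctured cells)**
*Consider a sample of $N$ blocks. For Borel $E\subset\mathcal Z^H$ and $\varphi:\mathcal Z^H\to[0,1]$, put*
$$V(E)=\bigcup_{i:W_i\in E}V_i,\qquad \Pi_N\varphi(z)=\mathbb E\sum_{i=1}^N\varphi(W_i)\mathbf 1\{z\in V_i\}.$$
*There are constants $\gamma,b$, depending only on the normed space, such that the following hold.*

*(a) $\mathbb E\,\mu(V(E))\le\gamma H\,P(E)$.*

*(b) For every $\epsilon>0$ there are $\delta,c>0$, independent of $N$ and $E$, such that $P(E)\le\delta$ implies $\mathbb P(\mu(V(E))>\epsilon)\le2e^{-cN}$.*

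*(c) $\int\sup_N\Pi_N\varphi\,d\mu\le2\big(bH\int\varphi\,dP\big)^{1/2}$.*

**Proof.** Partition the unit sphere into $\gamma$ Borel sets of diameter less than $1$. They generate $\gamma$ cones that partition $\mathbb R^d\setminus\{0\}$. If $v,v'$ lie in one cone and $\|v'\|\le\|v\|$, then
$$\|v-v'\|\le\|v\|-\|v'\|+\|v'\|\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|<\|v\|.\tag{3}$$
For a sampled pair $(x,u)$ and a cone $\Gamma$, let $r$ be the least $\|v\|$ such that $v\in\Gamma$ and $(x+v,u)$ is sampled, with $r=\infty$ if there is none. The corresponding *sector* is
$$\Sigma=\{(x+v,u)\in\mathcal Z:v\in\Gamma,\ \|v\|<r\}.$$
Sectors contain no sampled pair. By (3), $V_i$ is contained in the union of the $\gamma H$ sectors of block $i$.

(a) Condition on $W_i$ and fix one of its sectors $\Sigma$. Let $\bar\Sigma_{r'}$ be the set obtained by replacing $\|v\|<r$ with $\|v\|\le r'$. If $\mu(\Sigma)>t>0$, then $r_t=\min\{r':\mu(\bar\Sigma_{r'})\ge t\}$ exists and is less than $r$. So no block meets $\bar\Sigma_{r_t}$, a set determined by $W_i$. By (1), this has conditional probability at most $(1-t)^{N-1}$. Integration gives $\mathbb E[\mu(\Sigma)\mid W_i]\le1/N$. Multiply by $\mathbf 1\{W_i\in E\}$, take expectations, and sum over sectors and blocks.

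(b) Choose $\kappa\in(0,1/2]$ with $\kappa\log(2e/\kappa)\le\epsilon/4$, and let $\delta=\kappa/(2+2\gamma H)$. For $I\subset I'\subset\{1,\dots,N\}$, let $U_{I,I'}$ be the union of the sectors of the blocks in $I$, computed using only the blocks in $I'$.

Fix such a pair with $|I'|\le\kappa N$. By (1) and independence, the probability that $\mu(U_{I,I'})>\epsilon$ while no block outside $I'$ meets $U_{I,I'}$ is at most $e^{-\epsilon N/2}$. There are at most $(2e/\kappa)^{\kappa N}\le e^{\epsilon N/4}$ such pairs. So, with probability at least $1-e^{-\epsilon N/4}$, this happens for none of them.

Now take $I=\{i:W_i\in E\}$. By Hoeffding's inequality, $|I|\le2\delta N$ with probability at least $1-e^{-2\delta^2N}$. Form $I'$ by adding to $I$, for each of its sectors of finite radius, a block that determines that radius. Then $|I'|\le(1+\gamma H)|I|\le\kappa N$. The set $U_{I,I'}$ contains $V(E)$, and no block meets it. Hence $\mu(V(E))\le\epsilon$ outside the two exceptional events.

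(c) Define $\mu_\varphi(B)=H^{-1}\sum_j\int\varphi(w)\mathbf 1\{w_j\in B\}\,dP$. Let $\varphi^*(z)$ be the supremum of $\mu_\varphi(O)/\mu(O)$ over closed balls $O$ centred at $z$, with $0/0=0$. The maximal inequality for finite Borel measures gives
$$\mu\{\varphi^*>t\}\le\frac bt\,\mu_\varphi(\mathcal Z)=\frac bt\int\varphi\,dP.\tag{4}$$
See [17, Theorem 2.19]. Its proof uses the Besicovitch covering theorem, which holds in every finite-dimensional normed space [11]. We apply it to each action separately.

Fix $z$, and let $\Delta(w)=\min_j\operatorname{dist}(z,w_j)$. If $z\in V_i$, then $i$ is the first index minimizing $\Delta(W_i)$, and the minimum is finite. Therefore
$$\Pi_N\varphi(z)\le\int\varphi\,h(\Delta)\,dP,\qquad h(r)=\mathbf 1\{r<\infty\}\sum_{i=1}^NP(\Delta>r)^{i-1}P(\Delta\ge r)^{N-i},$$
and $\int h(\Delta)\,dP\le1$. Since $h$ is nonincreasing, each set $\{h(\Delta)>t\}$ has the form $\{w\text{ meets }O\}$, where $O$ is empty or a monotone limit of closed balls centred at $z$. For such $O$, (1) gives
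$$\int_{\{w\text{ meets }O\}}\varphi\,dP\le H\mu_\varphi(O)\le H\varphi^*(z)\mu(O)\le H\varphi^*(z)P\{w\text{ meets }O\}.$$
Integrating over $t$ yields $\Pi_N\varphi\le H\varphi^*$. Also $\Pi_N\varphi\le1$. By (4), the integral in (c) is thus at most $t+(bH/t)\int\varphi\,dP$ for every $t>0$. Optimize over $t$. ■

We now compare repeated use of one sample with the use of independent samples. Give each index $i\le n$ an independent uniform *colour* in $\{1,\dots,T\}$, independently of the sample. The colours serve only the analysis. Let $I_k$ be the set of indices of colour $k$. For $i\in I_k$, let $V_i'$ be the punctured cell computed using only the blocks in $I_k$. Deleting other blocks can only enlarge a punctured cell, so $V_i\subset V_i'$.

For a Borel set $B\subset\mathcal Z$, define
$$B_0=B,\qquad B_k=\bigcup\{V_i':i\in I_k,\ D(W_i)\text{ meets }B_{k-1}\},\quad 1\le k\le T.$$
Given the colours, $B_{k-1}$ is independent of the blocks of colour $k$. Lemma 4.5 therefore applies conditionally to $B_k$, with $N=|I_k|$ and $E=\{w:D(w)\text{ meets }B_{k-1}\}$. If $I_k$ is empty, so is $B_k$.

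**Lemma 4.6 (Decoupling)**
*For every sample and every $x$,*
$$\mathbf 1\{R_n(x)\text{ meets }B\}\le T^T\sum_{k=0}^T\mathbb P_{\rm col}\big(D(x)\text{ meets }B_k\big),\tag{5}$$
*where $\mathbb P_{\rm col}$ is the probability over the colours alone.*

**Proof.** Follow a mixed trajectory until it reaches $B$. Call a *jump* an application of $\pi$ that changes its argument. A jump starts in some $V_i$ and lands in block $i$. If there is no jump, then $D(x)$ meets $B_0$, and (5) holds.

Otherwise, list the blocks where the jumps land, from last to first. This gives $i_1,\dots,i_k$, with $k\le T$, such that

- $D(W_{i_1})$ meets $B$;
- $D(W_{i_{j+1}})$ meets $V_{i_j}$ for $1\le j<k$;
- $D(x)$ meets $V_{i_k}$.

Take a shortest sequence with these properties. Its indices are distinct, because if $i_j=i_l$ with $j<l$, we could delete $i_{j+1},\dots,i_l$. So, with probability $T^{-k}\ge T^{-T}$, each $i_j$ receives colour $j$. On that event, induction on $j$ gives $V_{i_j}\subset V'_{i_j}\subset B_j$. Hence $D(x)$ meets $B_k$. ■

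**Lemma 4.7 (Mixed trajectories avoid small sets)**
*For every $\epsilon>0$ there are $\delta,C,c>0$ such that $\mu(B)\le\delta$ implies*
$$\int\sup_n\mathbb P(R_n(x)\text{ meets }B)\,d\nu(x)\le\epsilon,\tag{6}$$
$$\mathbb P\big(\nu\{x:R_n(x)\text{ meets }B\}>\epsilon\big)\le Ce^{-cn}\quad\text{for all }n.\tag{7}$$

**Proof.** For (6), define $q_0=\mathbf 1_B$ and
$$\varphi_k(w)=\min\Big\{1,\sum_{z\in D(w)}q_{k-1}(z)\Big\},\qquad q_k=\sup_N\Pi_N\varphi_k.$$
These functions depend neither on $n$ nor on the colours. We claim that $\mathbb P(z\in B_k\mid\text{colours})\le q_k(z)$ for all $z$. This is clear for $k=0$. For $k\ge1$, independence shows that the left side equals $\Pi_{|I_k|}\psi(z)$, where $\psi(w)=\mathbb P(D(w)\text{ meets }B_{k-1}\mid\text{colours})$. By induction $\psi\le\varphi_k$, which proves the claim.

Taking expectations in (5) now gives
$$\sup_n\mathbb P(R_n(x)\text{ meets }B)\le T^T\sum_{k=0}^T\sum_{z\in D(x)}q_k(z).$$
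Alternating (2) and Lemma 4.5(c) shows that each $\int q_k\,d\mu$ tends to zero with $\mu(B)$. One more use of (2) proves (6).

For (7), put $\epsilon'=\epsilon/(2(T+1)T^T)$. By (2), choose $\delta_T>0$ so that $\mu(B')\le\delta_T$ implies $\nu\{x:D(x)\text{ meets }B'\}\le\epsilon'$. For $k=T,\dots,1$, choose $\delta_{k-1}\in(0,\delta_k]$ so that $\mu(B')\le\delta_{k-1}$ puts $P\{w:D(w)\text{ meets }B'\}$ below the threshold that Lemma 4.5(b) assigns to the accuracy $\delta_k$.

Suppose $\mu(B)\le\delta_0$, and let $\Omega$ be the event that $\mu(B_k)>\delta_k$ for some $k$. Except with probability at most $Te^{-n/(2T^2)}$, every colour class has at least $n/(2T)$ elements. Applying Lemma 4.5(b) conditionally for $k=1,\dots,T$ then shows that $\mathbb P(\Omega)$ is exponentially small in $n$. Integrating (5) over $x$ gives
$$\nu\{x:R_n(x)\text{ meets }B\}\le(T+1)T^T\big(\epsilon'+\mathbb P_{\rm col}(\Omega)\big).$$
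This exceeds $\epsilon$ only if $\mathbb P_{\rm col}(\Omega)>\epsilon'$. By Markov's inequality, that has probability at most $\mathbb P(\Omega)/\epsilon'$. ■

The last lemma is deterministic. Given $x$, $\mathbf u$ and a starting stage $t$, put $z_k=z_k^{\mathbf u}(x)$ and
$$\hat z_t=\pi z_t,\qquad\hat z_{k+1}=\pi F_{u_{k+1}}(\hat z_k),\qquad\Delta_k=\operatorname{dist}(z_k,\hat z_k).$$
The $\hat z_k$ are the sampled pairs that the model uses when started at $z_t$. Let $e_n(x)$ be the maximum of $|\rho(z_k)-\rho(\hat z_k)|$ over all $\mathbf u$ and $0\le t\le k\le T-1$. Let $\alpha_n(x)$ be the largest distance from a pair $z_t^{\mathbf u}(x)$ to the set of sampled pairs.

**Lemma 4.8 (Propagation of errors)**
*If every action is sampled, then*
$$\Delta_t\le\alpha_n(x),\qquad\Delta_{k+1}\le\alpha_n(x)+2\|f(z_k)-f(\hat z_k)\|,\qquad\ell_n(x)\le2T^2e_n(x).$$

**Proof.** The first inequality is immediate. The pair $z'=F_{u_{k+1}}(\hat z_k)$ is at distance $r=\|f(z_k)-f(\hat z_k)\|$ from $z_{k+1}$. Thus $\operatorname{dist}(z',\pi z')\le r+\alpha_n(x)$, and the triangle inequality gives the second.

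The true return $\sum_{k\ge t}\rho(z_k)$ and the model return $\sum_{k\ge t}\rho(\hat z_k)$ differ by at most $Te_n(x)$. With $t=0$, this bounds the open-loop loss by $2Te_n(x)$. Maximizing over later actions gives $|\tilde Q_{T-t}-Q^*_{T-t}|\le Te_n(x)$ at every pair $z_t^{\mathbf u}(x)$. The closed-loop loss is the telescoping sum
$$\sum_{t=0}^{T-1}\Big(\max_aQ^*_{T-t}(x_t,a)-Q^*_{T-t}(x_t,\tilde v_t)\Big),$$
and each term is at most $2Te_n(x)$. ■

**Proof of Theorem 4.2.** Fix $\epsilon>0$ and take $\delta$ from Lemma 4.7. By Lusin's theorem there is a compact subset $K$ of the support of $\mu$, with $\mu(\mathcal Z\setminus K)\le\delta$, on which the restrictions of $f$, $\rho$ and $\mathbf 1_A$ are continuous.

Let $\xi>0$ and $\eta_T=1$. By uniform continuity, choose $\eta_k\in(0,\eta_{k+1}/3]$ for $k=T-1,\dots,0$ so that all $z,z'\in K$ within distance $\eta_k$ satisfy
$$\mathbf 1_A(z)=\mathbf 1_A(z'),\qquad|\rho(z)-\rho(z')|\le\xi,\qquad\|f(z)-f(z')\|\le\eta_{k+1}/3.$$
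Let $\mathcal E_n$ be the event that every action is sampled and every point of $K$ is within $\eta_0$ of a sampled pair. Cover $K$ by finitely many balls of radius $\eta_0/2$ centred in $K$. Each ball has positive $\mu$-measure, and so does each action, by coverage at $t=0$. By (1), $\mathbb P(\mathcal E_n^c)$ is exponentially small.

Suppose that $\mathcal E_n$ holds, $x$ is regular and $R_n(x)\subset K$. All the true pairs $z_k$ lie in $R_n(x)$, so $\alpha_n(x)\le\eta_0$. We show by induction on $k\ge t$ that $\hat z_k$ is term $k$ of a mixed trajectory and that $\Delta_k\le\eta_k$.

For $k=t$, follow the true trajectory and apply $\pi$ at stage $t$. If the claim holds for some $k\le T-2$, then $z_k,\hat z_k\in K$ and $z_k\in A$, so $\hat z_k\in A$. Hence $\hat z_{k+1}=\pi S_{u_{k+1}}\hat z_k$. Lemma 4.8 gives $\Delta_{k+1}\le\eta_0+2\eta_{k+1}/3\le\eta_{k+1}$, completing the induction. It follows that $e_n(x)\le\xi$ and $\ell_n(x)\le2T^2\xi$.

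As in [10], a small loss must be zero. Let $\operatorname{gap}(x)\in(0,\infty]$ be the least positive value of $J^*(x)-J^{\mathbf u}(x)$, or $\infty$ if there is none. For regular $x$ with $\operatorname{gap}(x)>2T^2\xi$, we have shown that
$$\{\ell_n(x)>0\}\subset\mathcal E_n^c\cup\{R_n(x)\text{ meets }\mathcal Z\setminus K\}.\tag{8}$$

(a) The set $K$ does not depend on $\xi$. Choosing $\xi$ separately for each regular $x$ gives
$$\limsup_n\mathbb P(\ell_n(x)>0)\le\sup_n\mathbb P(R_n(x)\text{ meets }\mathcal Z\setminus K).$$
By (6), the left side has $\nu$-integral at most $\epsilon$. Since $\epsilon$ is arbitrary, it vanishes almost everywhere.

(b) Choose $\xi$ with $\nu\{\operatorname{gap}\le2T^2\xi\}\le\epsilon$. By (7) and (8), $\nu\{\ell_n>0\}\le2\epsilon$ outside an event of exponentially small probability. The Borel–Cantelli lemma gives almost sure convergence. ■

The deterministic part of this proof also contains the theorem of [9]. If $f$ and $\rho$ are uniformly continuous, take $K=A=\mathcal Z$. Then, for any sequence of samples with vanishing sparsity and any $x$, we get $\ell_n(x)=0$ for all large $n$.

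### 4.2 Sharpness of the consistency theorem

**Theorem 4.9 (Necessity of coverage)**
*If Assumption 4.1 fails, there are $\theta>0$ and two rewards $\rho_+,\rho_-$, bounded by $1$ in absolute value, with the following property. For every $n$ and every learner, even one that knows $f$, $P$ and $\nu$, the probabilities of a loss of at least $1$ under $\rho_+$ and under $\rho_-$ sum to at least $\theta$.*

**Proof.** There are $t$, $\mathbf u$ and a $\mu$-null set $N\subset\mathcal X\times\{u_t\}$ such that $X_N=\{x:z_t^{\mathbf u}(x)\in N\}$ has measure $\theta=\nu(X_N)>0$. Set $\rho_\pm=\pm\mathbf 1_N$. The sample almost surely avoids $N$. With the same sample, initial state and randomization, the two runs therefore agree up to and including their first visit to $N$.

A run that visits $N$ loses at least $1$ under $\rho_-$, since never playing $u_t$ returns $0$. A run from $X_N$ that avoids $N$ loses at least $1$ under $\rho_+$. ■

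Thus, for given $(f,P,\nu)$, if any learner has loss tending to zero in probability for all bounded Borel rewards, then VRL satisfies Theorem 4.2 for all Borel rewards.

Taking $\nu$ to be a point mass shows that exceptional initial states cannot be excluded in general. Nor can random sampling be replaced by vanishing sparsity: samples at rational states reveal nothing about a Borel reward at irrational states. Finally, the two modes of convergence in Theorem 4.2 cannot be merged.

**Proposition 4.10 (Failure of almost sure pointwise convergence)**
*There is a problem satisfying Assumption 4.1 for which $\mathbb P(\ell_n(x_0)=1\text{ infinitely often})\ge1/2$.*

**Proof.** Take $\mathcal X=[0,1]$, $T=H=1$, and $\mu,\nu$ uniform. Let $Y_1,Y_2,\dots$ be the states of the successive distinct nearest neighbours of $(x_0,a^1)$ as $n$ grows. This sequence is almost surely infinite. Each finite subfamily has a density, because it always coincides with one of countably many tuples of distinct sampled states.

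By the Riemann–Lebesgue lemma, the fractional parts of $MY_k,\dots,MY_l$ converge in law to independent uniform variables as the integer $M$ tends to infinity. Choosing first $l$ and then $M=M_k$ large, the set $O_k=\{x:\operatorname{frac}(M_kx)<2^{-k-1}\}$ contains some $Y_j$ with $j\ge k$ with probability at least $1-2^{-k}$.

The set $O=\bigcup_{k\ge1}O_k$ has measure at most $1/2$. By the Borel–Cantelli lemma, it almost surely contains infinitely many $Y_j$. Let $\rho(\cdot,a^1)=2\cdot\mathbf 1_O-1$, and let all other rewards be zero. For $x_0\notin O$, VRL loses $1$ whenever the nearest neighbour lies in $O$. ■

### 4.3 Minimax optimality of the VRL algorithm

For rates of convergence we need quantitative assumptions. Fix $s\in(0,1]$, $p\in(0,\infty]$ and constants $L,\Lambda$.

**Assumption 4.11 (Bounded compression and $L^p$ smoothness)**
The set $\mathcal X$ has diameter at most $1$, and $|\rho|\le1$. For each action $a$, both the law of $(x_0,a)$ and $\mu\circ F_a^{-1}$ are at most $\Lambda\mu$. There is a Borel function $g:\mathcal Z\to[0,\infty]$ with $\|g\|_{L^p(\mu)}\le L$ such that distinct pairs with the same action satisfy
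$$\max\{\|f(z)-f(z')\|,\ |\rho(z)-\rho(z')|\}\le\big(g(z)+g(z')\big)\operatorname{dist}(z,z')^s.\tag{9}$$

Inequalities of the form (9) are due to Hajłasz [14]. Crippa and De Lellis [4] combined such inequalities with bounded compression to study flows of Sobolev vector fields.

Hölder and Lipschitz functions satisfy (9) with $p=\infty$. If $\mathcal X$ is a cube and $\mu$ has a bounded density, functions in $W^{1,p}$ with $p>1$ satisfy it with $s=1$ [14]. In that setting, an $s$-Hölder function with a jump across a hyperplane satisfies it when $sp<1$: take $g$ proportional to the distance to the hyperplane raised to the power $-s$.

Write $\sigma_j=1+s+\dots+s^{j-1}$, with $\sigma_0=0$, and set
$$\beta=\frac{s^T}{\max\{d,\ s^T+d\sigma_T/p\}}.$$

**Theorem 4.12 (Minimax rate)**

*(a) Under Assumption 4.11, $\ \mathbb E\,\ell_n(x_0)\le Cn^{-\beta}$ for all $n$. The constant $C$ depends only on $T,H,m,s,p,L,\Lambda$ and the normed space.*

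*(b) Let $\mathcal X=[0,1]^d$ with the supremum norm, $L\ge8T$ and $\Lambda\ge2m$. For every $n$ and every learner, even one that knows $P$ and $\nu$, some problem satisfying Assumption 4.11 forces an expected loss of at least $cn^{-\beta}$. The constant $c>0$ depends only on $d,T,s,p$.*

VRL uses none of $s,p,L,\Lambda$, so it attains all these rates simultaneously. For $s=1$ the rate is
$$n^{-\min\{1/d,\ p/(p+dT)\}}.$$
The Lipschitz rate $n^{-1/d}$ therefore persists exactly when $T/p+1/d\le1$. For longer horizons, every learner is slower.

The minimax statement includes the worst case over $\mu$, and a particular sampling distribution may permit a faster rate. We have not optimized the dependence of $C$ on $T$ and $d$.

Two lemmas precede the proof. Under Assumption 4.11 we can and do take $A=\mathcal Z$. Then $R_n(x)$ contains all the pairs $z_k$ and $\hat z_k$ of Lemma 4.8. Below, $C$ denotes constants with the dependence stated in (a).

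**Lemma 4.13 (Multi-step Stone inequality)**
*For all $n$ and all Borel $B$, $\ \mathbb P(R_n(x_0)\text{ meets }B)\le C\mu(B)$.*

**Proof.** Since $|\mathcal S|\le m^T$, bounded compression gives, for every Borel $B'$,
$$P\{w:D(w)\text{ meets }B'\}\le H(m\Lambda)^T\mu(B'),\qquad\nu\{x:D(x)\text{ meets }B'\}\le m(m\Lambda)^T\mu(B').$$
The first bound and Lemma 4.5(a) give $\mathbb E\mu(B_k)\le\gamma H^2(m\Lambda)^T\,\mathbb E\mu(B_{k-1})$. Average (5) over the sample and $x$, and use the second bound. ■

**Lemma 4.14 (Distance to the sample)**
*The variable $\alpha=\min\{1,\alpha_n(x_0)\}$ satisfies $\mathbb E\alpha^d\le C/n$.*

**Proof.** We use a standard packing argument; see [2, Chapter 2]. Select one uniformly random entry from each block, and add an independent draw from $\mu$. This gives $n+1$ independent points of law $\mu$. Let $r_i$ be the distance from point $i$ to the nearest other point, truncated at $1$.

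For each action, the open balls of radii $r_i/2$ around the corresponding states are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $\sum_ir_i^d\le m3^d$. By symmetry, $\mathbb Er_{n+1}^d\le m3^d/(n+1)$. Each of the at most $Tm^T$ pairs $z_t^{\mathbf u}(x_0)$ is independent of the sample and has law at most $\Lambda^T\mu$. Summing over them proves the lemma. ■

**Proof of Theorem 4.12.** (a) Let $G=\max\{1,\max_{z\in R_n(x_0)}g(z)\}$. Applying Lemma 4.13 to the sets $\{g>r\}$ gives $\|G\|_{L^p(\mathbb P)}\le C$, also when $p=\infty$.

Suppose that every action is sampled, so that $\alpha_n(x_0)=\alpha\le1$. Lemma 4.8 and (9) give $\Delta_t\le\alpha$ and $\Delta_{k+1}\le\alpha+4G\Delta_k^s$. Since $\sigma_{j+1}=1+s\sigma_j$, induction yields
$$\Delta_{t+j}\le(5G)^{\sigma_j}\alpha^{s^j}.$$
The reward error at stage $k$ is at most $2G\Delta_k^s$, so $e_n(x_0)\le(5G)^{\sigma_T}\alpha^{s^T}$. The loss never exceeds $2T$. Hence
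$$\ell_n(x_0)\le2T^2\min\{1,(5G)^{\sigma_T}\alpha^{s^T}\}.$$
This also holds if an action is missing, because then $\alpha=1$.

Put $\theta=1/\max\{1,\sigma_T/p+s^T/d\}$. Then $\min\{1,y\}\le y^\theta$ and $\theta\sigma_T/p+\theta s^T/d\le1$. Hölder's inequality and Lemma 4.14 give
$$\mathbb E\ell_n(x_0)\le2T^2\,\|5G\|_{L^p(\mathbb P)}^{\theta\sigma_T}\,(\mathbb E\alpha^d)^{\theta s^T/d}\le Cn^{-\theta s^T/d}=Cn^{-\beta}.$$

(b) We hide one bit at each point of a grid, and let the dynamics amplify it at every stage. Take an integer $k\ge1$ and numbers $\lambda\ge1$ and $0<\eta\le1/(4T)$. Put $\epsilon_t=\lambda^{\sigma_t}k^{-s^t}$. This sequence is nondecreasing, and $\epsilon_{t+1}=\lambda\epsilon_t^s$. We will choose the parameters so that
$$\epsilon_T\le1,\qquad 2n\eta\le k^d,\qquad\lambda(4T\eta)^{1/p}\le1.\tag{10}$$

*States.* We use the origin $o$, the grid $\mathcal G=\{\frac12+\frac i{2k}:1\le i\le k\}^d$, and the points
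$$y_t^i=\Big(\frac{2t+i\epsilon_t}{8T},0,\dots,0\Big),\qquad1\le t\le T-1,\quad i\in\{0,1\}.$$
The groups $\{o\}$, $\mathcal G$ and $\{y_t^0,y_t^1\}$ are at mutual distance at least $1/(8T)$.

*Dynamics and rewards.* Let $\omega\in\{0,1\}^{\mathcal G}$ and $r=\epsilon_T/(8T)$.

- At $x\in\mathcal G$, action $a^1$ leads to $y_1^{\omega(x)}$. Every other action pays $r/2$.
- For $t\le T-2$, every action leads from $y_t^i$ to $y_{t+1}^i$.
- At $y_{T-1}^i$, every action pays $ir$.
- On these states, all unspecified transitions lead to $o$, and all unspecified rewards are zero.

If $T=1$, action $a^1$ at $x\in\mathcal G$ instead pays $\omega(x)r$ and leads to $o$. In all cases, the return from $x\in\mathcal G$ is $\omega(x)r$ if the first action is $a^1$, and $r/2$ otherwise.

For each action, the $s$-Hölder ratios of $f$ and $\rho$ are at most $2^s\lambda/(8T)$ within the grid, at most $\lambda(8T)^{s-1}$ within a group $\{y_t^0,y_t^1\}$, and at most $8T$ between groups. A real Hölder function on a subset extends to the whole space with the same constant [18]. Extend $\rho$ and each coordinate of $f$ in this way, and truncate them to $[0,1]$. Then (9) holds with $g=0$ at the state $o$ and $g=8T\lambda$ elsewhere.

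*Distributions.* Under $\mu$, the action is uniform and independent of the state. The state law spreads mass $\eta$ uniformly on $\mathcal G$, gives mass $\eta$ to each $y_t^i$, and gives the rest, at least $1/2$, to $o$. A block consists of $H$ copies of one draw from $\mu$. The law $\nu$ spreads mass $\eta$ uniformly on $\mathcal G$ and gives the rest to $o$.

Both $\nu$ and $\mu\circ f^{-1}$ are at most twice the state law, so the compression bounds hold with $\Lambda=2m$. By (10), $\|g\|_{L^p(\mu)}\le8T$. Thus Assumption 4.11 holds for every $\omega$.

*Loss.* Draw $\omega$ uniformly. Given $x_0=x\in\mathcal G$, the pair $(x,a^1)$ is unsampled with probability at least $1-n\eta/k^d\ge1/2$. On that event $\omega(x)$ is independent of the learner's first action, so the learner loses $r/2$ with probability $1/2$. For some $\omega$, the expected loss is therefore at least $\eta r/8=\eta\epsilon_T/(64T)$.

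Two choices of parameters satisfy (10).

- Take $\lambda=1$, $\eta=1/(4T)$ and $k=\lceil n^{1/d}\rceil$. The expected loss is at least $cn^{-s^T/d}$.
- For $p<\infty$, take $k=\lceil n^{1/(d+ps^T/\sigma_T)}\rceil$, $\lambda=k^{s^T/\sigma_T}$ and $\eta=\lambda^{-p}/(4T)$. Then $\epsilon_T=1$, and the expected loss is at least $cn^{-s^T/(s^T+d\sigma_T/p)}$.

The larger of the available bounds is $cn^{-\beta}$. ■

## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

[2] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[3] A. Block, A. Rakhlin and M. Simchowitz. Oracle-efficient smoothed online learning for piecewise continuous decision making. arXiv:2302.05430, 2023.

[4] G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *Journal für die reine und angewandte Mathematik*, 616, 2008.

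[5] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024.

[6] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, 9, 1981.

[7] L. Devroye, L. Györfi, A. Krzyżak and G. Lugosi. On the strong universal consistency of nearest neighbor regression function estimates. *Annals of Statistics*, 22, 1994.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[9] R. Fonteneau and D. Ernst. Voronoi model learning for batch mode reinforcement learning. Technical report, University of Liège, 2010.

[10] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. A cautious approach to generalization in reinforcement learning. *ICAART*, 2010.

[11] Z. Füredi and P. A. Loeb. On the best constant for the Besicovitch covering theorem. *Proceedings of the AMS*, 121, 1994.

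[12] M. Giegrich, R. Oomen and C. Reisinger. K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.

[13] O. Gottesman, Y. Liu, S. Sussex, E. Brunskill and F. Doshi-Velez. Combining parametric and nonparametric models for off-policy evaluation. *ICML*, 2019.

[14] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 5, 1996.

[15] S. Hanneke, A. Kontorovich and G. Kornowski. Near-optimal learning with average Hölder smoothness. arXiv:2302.06005, 2023.

[16] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[17] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[18] E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

[19] D. Shah and Q. Xie. Q-learning with nearest neighbors. *NeurIPS*, 2018.

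[20] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

[21] L. F. Yang, C. Ni and M. Wang. Learning to control in metric space with optimal regret. arXiv:1905.01576, 2019.

[22] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.
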